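# Exact Bayesian Structure Discovery by the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the computation of edge probabilities in a Bayesian network from complete data. Koivisto (2006) proved that, under an order-modular model with a constant bound $k$ on the number of parents, $O(n2^n)$ time suffices to find the posterior probabilities of all the $n(n-1)$ edges on $n$ attributes. His proof rests on two fast truncated Möbius transform algorithms. In this paper we give a short, self-contained proof that uses neither. Among $k+1$ disjoint blocks of attributes, every parent set misses at least one. Leaving that block out makes the required tables exponentially smaller, so that brute force is fast enough. The same argument lowers the working space from $O(n2^n)$ to $O(2^n)$.

## 1 INTRODUCTION

A data set seldom singles out one Bayesian network structure. The Bayesian approach therefore averages over structures and reports, for each edge, the posterior probability that it is present (Cooper and Herskovits, 1992, Friedman and Koller, 2003). The average has superexponentially many terms in the number of attributes $n$.

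For order-modular models with a constant maximum indegree $k$, the average can nevertheless be computed exactly in exponential time. Koivisto and Sood (2004) treat one edge in $O(n2^n)$ time, and Koivisto (2006) treats all edges within the same bound. The latter result has two parts. The easy part is a forward–backward identity on the subset lattice. Evaluated as written, it takes $O(n^{k+1}2^n)$ time. The harder part removes the surplus factor $n^k$ by an upward and a downward truncated Möbius transform algorithm. Each algorithm is a recurrence with $n$ stages. Its correctness is proved by induction, and its cost is a sum of binomial tails, estimated by a Chernoff bound. Later work builds on the same two algorithms (Tian and He, 2009, Chen et al., 2014).[^1]

This paper replaces the harder part by one observation: a set of at most $k$ elements cannot meet all of $k+1$ disjoint blocks. The transform algorithms, their inductive proofs, and the series that bounds their cost all disappear. The only estimate left is that a polynomial grows more slowly than an exponential. Section 2 fixes the notation, and Section 3 contains the entire proof, including the forward–backward identity, which is due to Koivisto (2006). Section 4 is a supplement for the case that $k$ grows with $n$; the main theorem does not depend on it.

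The pigeonhole observation itself is old. In approximate string matching one cuts a pattern into $k+1$ pieces so that $k$ errors leave some piece intact (Wu and Manber, 1992). Closer to our use, Afrati et al. (2015) compute many marginals of a data cube by covering small sets of dimensions with a few larger ones. Covering families also occur in constructions of depth-two linear circuits (Ye, 2026). We have not seen the observation used to compute edge probabilities.

## 2 PRELIMINARIES

Let $V=\{1,\ldots,n\}$ index the attributes. We abbreviate $S\cup\{v\}$ and $S-\{v\}$ to $S+v$ and $S-v$. Let $\mathcal P$ be the family of subsets of $V$ with at most $k$ elements; thus $|\mathcal P|\le (n+1)^k$. A network structure is a vector $G=(G_1,\ldots,G_n)$ of parent sets $G_v\in\mathcal P$, and it contains the edge $(u,v)$ if $u\in G_v$. For a linear order $\prec$ on $V$, let $U_v=\{u:u\prec v\}$. We call $G$ *consistent* with $\prec$ if $G_v\subseteq U_v$ for every $v$.

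In an *order-modular* model (Koivisto and Sood, 2004), a consistent pair $(\prec,G)$ has prior probability $\prod_v q_v(U_v)\rho_v(G_v)$, where the $q_v$ and $\rho_v$ are arbitrary nonnegative functions. Other pairs have probability zero. Given $G$, the parameters of the local conditional distributions are independent, and the prior of those at $v$ depends on $G_v$ only. The marginal likelihood of a complete data set $\mathbf x$ is then a product of local terms $p(\mathbf x_v\mid\mathbf x_{G_v},G_v)$. For $P\in\mathcal P$ define the *local score*

$$\beta_v(P):=\rho_v(P)\,p(\mathbf x_v\mid \mathbf x_P,G_v=P),$$

with $\beta_v(P):=0$ if $v\in P$. For consistent pairs we obtain

$$p(\mathbf x,\prec,G)=\prod_{v\in V}q_v(U_v)\,\beta_v(G_v). \tag{1}$$

We assume $p(\mathbf x)>0$, so that the posterior is defined.

We measure cost as Koivisto (2006) does. Arithmetic operations, table lookups, and word operations on subsets stored as bit vectors take constant time. The values $q_v(S)$ and the polynomially many local scores form the input, and each can be read in constant time. Working space counts the stored numbers apart from the input.

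## 3 A PIGEONHOLE ALGORITHM

We first write the desired probabilities as sums over paths. Take the subsets of $V$ as vertices. For each $S$ and each $v\notin S$, draw an arc from $S$ to $S+v$ with weight

$$\alpha_v(S):=q_v(S)\sum_{P\in\mathcal P:\;P\subseteq S}\beta_v(P). \tag{2}$$

The weight of a path is the product of the weights of its arcs. Let $L(S)$ be the total weight of the paths from $\emptyset$ to $S$, and let $R(S)$ be that of the paths from $S$ to $V$. Then $L(\emptyset)=R(V)=1$. Splitting off the last or the first arc gives the remaining values:

$$L(S)=\sum_{v\in S}L(S-v)\,\alpha_v(S-v),\qquad R(S)=\sum_{v\notin S}\alpha_v(S)\,R(S+v). \tag{3}$$

The linear orders on $V$ correspond bijectively to the paths from $\emptyset$ to $V$: the path of $\prec$ consists of the arcs from $U_v$ to $U_v+v$. Summing (1) over the consistent structures gives the weight of this path, and hence $p(\mathbf x)=L(V)$. If we sum only over the structures with $G_v=P$, then the factor $\alpha_v(U_v)$ becomes $q_v(U_v)\beta_v(P)$ when $P\subseteq U_v$, and zero otherwise. Grouping the paths by $S=U_v$ therefore yields

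$$p(\mathbf x,G_v=P)=\beta_v(P)\sum_{S:\;P\subseteq S\subseteq V-v}L(S)\,q_v(S)\,R(S+v). \tag{4}$$

It remains to evaluate (2) and (4) without visiting every pair $(P,S)$.

Fix disjoint blocks $B_0,\ldots,B_k\subseteq V$, each consisting of $b:=\lfloor n/(k+1)\rfloor$ consecutive elements. Every $P\in\mathcal P$ misses some block. Partition $\mathcal P$ into classes $\mathcal P_0,\ldots,\mathcal P_k$ according to the first block missed. Then

$$P\subseteq S\iff P\subseteq S-B_j\qquad\text{for all }P\in\mathcal P_j. \tag{5}$$

So the parent sets in class $j$ need tables indexed only by the $2^{n-b}$ sets $T\subseteq V-B_j$.[^2] For each $v$, $j$, and such $T$, define

$$A_{vj}(T):=\sum_{P\in\mathcal P_j:\;P\subseteq T}\beta_v(P), \tag{6}$$

$$W_{vj}(T):=\sum_{S\subseteq V-v:\;S-B_j=T}L(S)\,q_v(S)\,R(S+v). \tag{7}$$

Group the terms of (2) by the class of $P$, and the terms of (4) by the value of $S-B_j$. By (5), we get

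$$\alpha_v(S)=q_v(S)\sum_{j=0}^{k}A_{vj}(S-B_j), \tag{8}$$

$$p(\mathbf x,G_v=P)=\beta_v(P)\sum_{T:\;P\subseteq T\subseteq V-B_j}W_{vj}(T)\qquad\text{for }P\in\mathcal P_j. \tag{9}$$

The algorithm evaluates these formulas as they stand, starting from tables filled with zeros.

1. Compute the tables $A_{vj}$ by (6).

2. Compute $L$ and $R$ by (3), using (8) whenever an arc weight is needed.

3. Compute the tables $W_{vj}$ by (7): for all $v$, $j$, and $S\subseteq V-v$, add $L(S)q_v(S)R(S+v)$ to the entry $W_{vj}(S-B_j)$.

4. Compute $p(\mathbf x,G_v=P)$ for all $v\in V$ and $P\in\mathcal P$ by (9).

5. For every edge $(u,v)$, output
$$p(u\in G_v\mid\mathbf x)=\frac{1}{L(V)}\sum_{P\in\mathcal P:\;u\in P}p(\mathbf x,G_v=P).$$

Let $k$ be a constant. The initialization and steps 2 and 3 spend constant time per triple $(v,j,S)$, and there are at most $(k+1)n2^n$ such triples. Steps 1 and 4 spend constant time per triple $(v,P,T)$, where $T$ avoids the block of the class of $P$. The number of these triples is at most

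$$n2^n\cdot\frac{(n+1)^k}{2^{b}}=o(n2^n),$$

because $b$ grows linearly with $n$. Step 5 takes polynomial time.

As for space, $L$ and $R$ have $2^n$ entries each, and the tables have $2(k+1)n2^{n-b}=o(2^n)$ entries in all. The arc weights are not stored, and everything else has polynomial size. We have proved the main theorem of Koivisto (2006), together with a smaller space bound.

**Theorem 1 (Main)** *Fix a maximum indegree $k$. For any order-modular model and any complete data set on $n$ attributes, the marginal posterior probabilities of all the $n(n-1)$ edges can be computed in $O(n2^n)$ total time and $O(2^n)$ working space.*

## 4 THE CASE OF A GROWING INDEGREE

The proof of Theorem 1 is complete, but its lower-order term depends strongly on $k$. At $n=25$ and $k=5$, for example, the blocks have only four elements, and steps 1 and 4 dominate. In a separate result, Koivisto (2006, Theorem 4) shows that sums of the forms (2) and (4) can be evaluated with only a linear dependence on $k$. We now show that this refinement also has a proof without tail estimates.

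The idea is to index the stages of the Möbius transform by the rank of an element in the current set, instead of its position in $V$. The lowest set bits of a word play a related role in algorithms that evaluate low-degree Boolean polynomials at all points (Bouillaguet et al., 2010, Bouillaguet, 2022).

Given functions $\beta:\mathcal P\to\mathbb R$ and $w:2^V\to\mathbb R$, we want the sums

$$\sum_{P\in\mathcal P:\;P\subseteq S}\beta(P)\quad\text{for all }S\subseteq V,\qquad\quad \sum_{S:\;P\subseteq S\subseteq V}w(S)\quad\text{for all }P\in\mathcal P. \tag{10}$$

Form a directed graph on the pairs $(S,j)$ with $S\subseteq V$ and $0\le j\le\min\{k,|S|\}$. If $j<|S|$, let $s$ be the $(j+1)$th smallest element of $S$. Draw an arc from $(S,j)$ to $(S-s,j)$, which *deletes* $s$. If moreover $j<k$, draw an arc to $(S,j+1)$, which *keeps* $s$. The graph has at most $(k+1)2^n$ vertices and at most twice as many arcs. Listing the pairs by decreasing binary value of $S$, and then by increasing $j$, gives a topological order.

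A path from $(S,0)$ examines the elements of $S$ in increasing order and keeps at most $k$ of them. The second coordinate counts those kept so far. The path ends at $(P,|P|)$ precisely when it has examined all the elements and kept exactly those of $P$. Hence, for $P\in\mathcal P$, there is one path from $(S,0)$ to $(P,|P|)$ if $P\subseteq S$, and none otherwise.

For the first family of sums, place $\beta(P)$ at each $(P,|P|)$. In reverse topological order, give every other vertex the sum of the values of its successors. The answers appear at the vertices $(S,0)$. For the second family, place $w(S)$ at each $(S,0)$ and zero elsewhere. In topological order, add the value of every vertex to its successors. The answers appear at the vertices $(P,|P|)$.

Both passes use at most one addition per arc. The arcs leaving the pairs with a given $S$ are found in $O(k+1)$ word operations, by repeatedly clearing the lowest set bit. This proves the following.

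**Theorem 2 (Truncated Möbius transforms; Koivisto, 2006)** *For all $0\le k\le n$, the sums in (10) can be computed in $O((k+1)2^n)$ time, with an absolute implied constant.*

Now apply Theorem 2 to (2) and (4) once for each $v$, computing $L$ and $R$ by (3) in between. For (4), take $w(S)=L(S)q_v(S)R(S+v)$ if $v\notin S$, and $w(S)=0$ otherwise. Finally, add each value $p(\mathbf x,G_v=P)/L(V)$ to the at most $k$ edges $(u,v)$ with $u\in P$. Since $|\mathcal P|\le 2^n$, we obtain all edge probabilities from the local scores in $O((k+1)n2^n)$ time, uniformly in $k$.

## 5 CONCLUDING REMARKS

We have shown that the $O(n2^n)$ bound for all edge probabilities follows from a sum over paths and the pigeonhole principle. The proof allows arbitrary prior factors $q_v$ and $\rho_v$. Like the original algorithm, ours never subtracts. It also yields the posterior distribution of every parent set.

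Koivisto (2006) asked whether less than $O(n2^n)$ space suffices at little cost in time. Parviainen and Koivisto (2009, 2010) save an exponential factor of space in related structure discovery tasks, at the price of an exponential factor of time. Theorem 1 saves only a factor of $n$, but leaves the time bound unchanged. Can one reach $O(c^n)$ working space for some $c<2$ and still compute all edge probabilities in $O(n2^n)$ time?

[^1]: Standard tools shorten that route somewhat. For constant $k$, the convergence of $\sum_i i^k2^{-i}$ can replace the Chernoff bound. Reverse-mode differentiation (Baur and Strassen, 1983) can derive the backward computations from the forward ones. One must then still construct a truncated transform algorithm, prove it correct, and sum its costs over the stages.

[^2]: The table address of $S-B_j$ is obtained by cutting $b$ consecutive bits out of the bit vector of $S$, which takes a constant number of shifts and masks.
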